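# Robust Efficient Frontier Analysis with Non-Convex Uncertainty Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Boyd showed that the worst-case robust efficient frontier is the lower envelope of the frontiers of the individual models, provided the mean and the covariance vary independently over convex compact sets. Without convexity, their theorem says only that the envelope lies above the robust frontier.

We bound the gap for compact uncertainty sets, positive definite covariances, and closed convex portfolio constraints. With $n$ assets, a convex set of means, and an arbitrary set of covariances, the two curves differ by at most the factor $1+\frac{n-1}{n}\frac{(s-1)^2}{s}$ in risk. Here $s\ge1$ is a non-convexity index, equal to one exactly for convex sets. This factor is best possible for every $n\ge 2$ and $s$. The same constant gives a sharp minimax inequality for the Sharpe ratio, in terms of the spread of the second moments, when the model is neither convex nor separable. We also characterize the separable models for which the two curves agree under all such constraints, and find the best dimension-free factor when covariances are examined $k$ at a time.

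## 1 Introduction

We study a single-period market with $n$ risky assets, whose returns have mean $\mu\in\mathbb R^n$ and covariance $\Sigma\in\mathbb S^n_{++}$ (the positive definite matrices). A portfolio $w$ has return $w^T\mu$ and risk $\|w\|_\Sigma=(w^T\Sigma w)^{1/2}$. The admissible portfolios form a nonempty closed convex subset $\mathcal W$ of the budget hyperplane $\mathcal H=\{w\mid \mathbf 1^Tw=1\}$. A problem is *long-only* if $\mathcal W=\{w\in\mathcal H\mid w\ge0\}$. The pair $(\mu,\Sigma)$ is known only to lie in a set $\mathcal U\subseteq\mathbb R^n\times\mathbb S^n_{++}$. All uncertainty sets in this paper are nonempty and compact, and $\sup\emptyset=-\infty$.

### 1.1 Robust efficient frontier analysis

The efficient frontier (EF) of one model, and the lower envelope of these frontiers, are
$$
f_{\mu,\Sigma}(\sigma)=\sup_{w\in\mathcal W,\ \|w\|_\Sigma\le\sigma}w^T\mu,
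\qquad
f_{\rm env}(\sigma)=\inf_{(\mu,\Sigma)\in\mathcal U}f_{\mu,\Sigma}(\sigma).
$$
The envelope is the return guaranteed to an investor who learns the model before investing.

The model is *separable* if $\mathcal U=\mathcal M\times\mathcal S$. In that case we put $r_{\rm wc}(w)=\min_{\mu\in\mathcal M}w^T\mu$ and $\sigma_{\rm wc}(w)=\max_{\Sigma\in\mathcal S}\|w\|_\Sigma$. An investor who must choose first is guaranteed the *robust EF*
$$
f_{\rm rob}(\sigma)=\sup_{w\in\mathcal W,\ \sigma_{\rm wc}(w)\le\sigma}r_{\rm wc}(w).
$$

Kim and Boyd [11, Theorem 1] proved that $f_{\rm rob}\le f_{\rm env}$, with equality if $\mathcal M$ and $\mathcal S$ are convex. They cautioned that in other cases the envelope, which is what sampling of models approximates, may be a poor substitute for the robust EF. Such cases are common: finite lists of scenarios and factor models with uncertain loadings are generally not convex.

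### 1.2 Measuring non-convexity

The *ratio* of two positive definite matrices $A$ and $B$ is the least $t\ge1$ with
$$
t^{-1}\|x\|_A\le\|x\|_B\le t\|x\|_A\quad\text{for all }x.
$$
The *spread* $d(\mathcal S)$ is the largest ratio of two members of $\mathcal S$. The *index* $s(\mathcal S)$ is the infimum of those $t$ for which every point of $\mathbf{conv}\,\mathcal S$ lies in the convex hull of a finite subset of $\mathcal S$ with spread at most $t$. This is a multiplicative analogue of Starr's inner radius [18].

Clearly $1\le s(\mathcal S)\le d(\mathcal S)$, and a convex set has index one. Conversely, if the index is one, each point of the convex hull is a limit of points of $\mathcal S$, so $\mathcal S$ is convex.

Our bounds involve the constant
$$
c_m(s)=1+\frac{m-1}{m}\,\frac{(s-1)^2}{s},
$$
which is nondecreasing in $m$ and in $s\ge1$.

### 1.3 Summary of the paper

#### Robust EF and the envelope

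The main result is a two-sided comparison that needs no convexity of the covariance set.

**Theorem 1.** *Let $\mathcal U=\mathcal M\times\mathcal S$, with $\mathcal M$ convex and $\mathcal S$ arbitrary. Put $s=s(\mathcal S)$ and $m=\min\{n,|\mathcal S|\}$. Then*
$$
f_{\rm rob}(\sigma)\le f_{\rm env}(\sigma)\le f_{\rm rob}\big(c_m(s)\,\sigma\big),\qquad \sigma>0. \tag{1}
$$
*For all $2\le m\le n$ and $s>1$, there is a long-only problem with $n$ assets, a known mean, and $m$ covariances with $s(\mathcal S)=d(\mathcal S)=s$, for which (1) fails with any smaller factor.*

Appendices A.2 and A.3 contain the proof.

The case $s=1$ is the equality of Kim and Boyd. For $s>1$, the loss is of second order in $s-1$, uniformly in the number of assets. Suppose, for instance, that no scenario assigns a portfolio more than $1.2$ times the risk that another scenario does. Then every return on the envelope can be guaranteed by a single portfolio with less than $3.4\%$ additional risk.

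#### General uncertainty models

Theorem 2 treats an arbitrary compact $\mathcal U$. It bounds the worst-case market price of risk in terms of the best worst-case Sharpe ratio (SR), and so bounds the envelope. Its constant is sharp as a function of the spread of the second moments.

#### Closing the gap

Theorem 3 gives a necessary and sufficient condition on a separable model for $f_{\rm rob}=f_{\rm env}$ to hold for every $\mathcal W$. Theorem 4 shows that examining $k$ covariances at a time gives a factor of at most $1+(s-1)^2/k$, and identifies the best factor that is independent of $n$.

#### Outline

After discussing earlier work, we state the underlying matrix inequality in §2. General models are treated in §3, and Theorems 3 and 4 appear in §4. An example follows in §5, and §6 concludes. Proofs are collected in the appendix.

### 1.4 Related literature review

The closest results are the theorem of [11] quoted above and Kim and Boyd's minimax theorem for the SR [12], which allows non-separable sets but requires them to be convex. Saddle points for robust allocation are studied in [19], and in continuous time in [14]. The exchange of worst case and optimization in general convex programs is studied in [2]. Finite sets of rival scenarios are used in [16], and Goldfarb and Iyengar [7] solve robust problems for a non-convex factor model. Hauser, Krishnamurthy, and Tütüncü [8] observe that the risk-constrained robust problem cannot exploit joint uncertainty in $\mu$ and $\Sigma$, which is why §3 works with the SR. We know of no earlier sharp bound on the gap between $f_{\rm rob}$ and $f_{\rm env}$.

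Our main tool is a reverse arithmetic–harmonic mean inequality. The matrix Kantorovich inequality [13] and refinements such as [6] assume common upper and lower bounds on the matrices. We assume only pairwise bounds, and this changes the optimal constant once there are three matrices. The passage from pairwise information to a global bound parallels Jung's theorem [10]. Kantorovich bounds have also been used for the loss caused by one misspecified covariance; see [5] and its references.

The least-squares description of the SR used in Appendix A.4 is well known; see, *e.g.*, [3]. Theorem 4 is in the spirit of the dimension-free Helly theorem of [1], which measures error in one fixed Euclidean norm. Its proof combines random sampling, as in Maurey's method (see [1]), with Hoeffding's decomposition [9].

## 2 A reverse arithmetic–harmonic mean inequality

Suppose each scenario comes with a portfolio that has low risk in that scenario. The next result controls the risk of their average.

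**Proposition 1.** *Let $A_1,\dots,A_m$ be positive definite with pairwise ratios at most $s$, and let $p$ be a probability vector. For any vectors $y_1,\dots,y_m$, the average $w=\sum_ip_iy_i$ satisfies*
$$
\sum_ip_i\|w\|_{A_i}^2\le c_m(s)^2\sum_ip_i\|y_i\|_{A_i}^2. \tag{2}
$$

We prove this in Appendix A.1. Minimizing the right-hand side for fixed $w$ gives the equivalent form
$$
\sum_ip_iA_i\preceq c_m(s)^2\Big(\sum_ip_iA_i^{-1}\Big)^{-1}. \tag{3}
$$
Lemma 2 in Appendix A.3 shows that the constant is attained.

For comparison, if $\alpha A_0\preceq A_i\preceq\beta A_0$ for all $i$, the Kantorovich inequality gives (3) with $(\alpha+\beta)/(2\sqrt{\alpha\beta})$ in place of $c_m(s)$. For $m=2$, taking $A_0$ to be the geometric mean gives $c_2(s)$, so that case is classical. For general $m$, taking $A_0=A_1$ gives $(s^2+s^{-2})/2$, and direct comparison of norms gives $s$. Both exceed $\sup_mc_m(s)=s+s^{-1}-1$ when $s>1$.

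## 3 Robust EF analysis with a general uncertainty model

Let $\mathcal U$ be any compact set of models. For a reference return $\bar r$, the SR is $S_{\bar r}(w,\mu,\Sigma)=(w^T\mu-\bar r)/\|w\|_\Sigma$. With $x_+=\max\{x,0\}$, define
$$
S_{\rm rob}(\bar r)=\Big(\sup_{w\in\mathcal W}\inf_{u\in\mathcal U}S_{\bar r}(w,u)\Big)_+,
\qquad
S_{\rm env}(\bar r)=\Big(\inf_{u\in\mathcal U}\sup_{w\in\mathcal W}S_{\bar r}(w,u)\Big)_+ .
$$
Both are finite, by the Cauchy–Schwarz inequality. The robust capital allocation lines determine the curve
$$
f_{\rm cal}(\sigma)=\inf_{\bar r\in\mathbb R}\big(\bar r+S_{\rm rob}(\bar r)\sigma\big).
$$
For every separable model, $f_{\rm cal}=f_{\rm rob}$; see [11, Proposition 2] and Appendix A.4.

To compare models with different means, we fix $\lambda>0$ and let $\Omega_\lambda(\mu,\Sigma)\in\mathbb S^{n+1}_{++}$ be the matrix of the form
$$
(x,t)\mapsto\lambda^2x^T\Sigma x+(t-x^T\mu)^2 .
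$$
For $\lambda=1$, this is the mean squared deviation of the return of $x$ from the target $t$. We define the ratio of two models as the ratio of their matrices $\Omega_\lambda$. The spread $d_\lambda(\mathcal U)$ and index $s_\lambda(\mathcal U)$ are then defined as in §1.2, with convex hulls taken in $(\mu,\Sigma)$.

**Theorem 2.** *Let $\mathcal U$ be compact, $\lambda>0$, and $c=\min\{c_n(d_\lambda(\mathcal U)),\,c_{n+1}(s_\lambda(\mathcal U))\}$. For all $\bar r\in\mathbb R$ and $\sigma>0$,*
$$
S_{\rm rob}(\bar r)\le S_{\rm env}(\bar r)\le\sqrt{c^2S_{\rm rob}(\bar r)^2+(c^2-1)\lambda^2}, \tag{4}
$$
$$
f_{\rm cal}(\sigma)\le f_{\rm env}(\sigma)\le\inf_{\bar r\in\mathbb R}\Big(\bar r+\sigma\sqrt{c^2S_{\rm rob}(\bar r)^2+(c^2-1)\lambda^2}\Big). \tag{5}
$$
*For all $n\ge2$, $d>1$, and $\lambda,\kappa>0$, there is a long-only problem with $d_\lambda(\mathcal U)=s_\lambda(\mathcal U)=d$ and $S_{\rm rob}(0)=\kappa$ in which the upper bound in (4) is attained at $\bar r=0$, and that in (5) at some $\sigma$.*

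The proof is in Appendix A.4.

A simpler consequence of (5) is
$$
f_{\rm env}(\sigma)\le f_{\rm cal}(c\sigma)+\lambda\sqrt{c^2-1}\,\sigma .
$$
In particular, this compares $f_{\rm env}$ with $f_{\rm rob}$ when neither $\mathcal M$ nor $\mathcal S$ is convex.

Kim and Boyd ask whether their SR description of the frontier extends to non-separable models [11, §6]. Theorem 2 answers this when the frontier is taken to be the envelope. For convex $\mathcal U$ we have $c=1$ and $f_{\rm env}=f_{\rm cal}$, which is essentially the minimax theorem of [12]. For non-convex $\mathcal U$, (5) bounds the error.

As an example, suppose $\Sigma$ is known and $\mathcal M$ has diameter $\delta$ in the norm $\|\cdot\|_{\Sigma^{-1}}$. Any two of the forms $\Omega_\lambda$ then differ by a shear, and a $2\times2$ eigenvalue computation gives $d_\lambda^2+d_\lambda^{-2}=2+\delta^2/\lambda^2$. Letting $\lambda\to\infty$ in (4) yields
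$$
S_{\rm env}(\bar r)^2\le S_{\rm rob}(\bar r)^2+\frac{n-1}{2n}\,\delta^2 .
$$
The coefficient is the square of Jung's constant in dimension $n-1$.

## 4 Closing the gap with a separable uncertainty model

### 4.1 A criterion for equality

For $w\in\mathcal H$, we collect the centered marginal returns and risks in the worst cases for $w$:
$$
\begin{aligned}
\mathcal G_{\mathcal M}(w)&=\{(w^T\mu)\mathbf 1-\mu\mid\mu\in\mathcal M,\ w^T\mu=r_{\rm wc}(w)\},\\
\mathcal G_{\mathcal S}(w)&=\{\Sigma w-(w^T\Sigma w)\mathbf 1\mid\Sigma\in\mathcal S,\ \|w\|_\Sigma=\sigma_{\rm wc}(w)\}.
\end{aligned}
$$
We call a set $\mathcal G$ *ray-convex* if for each $g\in\mathbf{conv}\,\mathcal G$ there is $\tau\ge0$ with $\tau g\in\mathcal G$.

**Theorem 3.** *Let $\mathcal U=\mathcal M\times\mathcal S$. If $\mathcal G_{\mathcal M}(w)$ and $\mathcal G_{\mathcal S}(w)$ are ray-convex for all $w\in\mathcal W$, then $f_{\rm rob}=f_{\rm env}$. Conversely, if one of them is not ray-convex at some $w\in\mathcal H$, then $f_{\rm rob}(\sigma)<f_{\rm env}(\sigma)$ for some polytope $\mathcal W\subseteq\mathcal H$ and some $\sigma>0$.*

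See Appendix A.5 for the proof.

### 4.2 Factor models with uncertain loadings

Let $\mathcal S$ consist of the matrices $D+V\Phi V^T$, where $\Phi\succ0$ is known, $D$ ranges over a compact box of positive diagonal matrices, and the rows $v_i^T$ of $V$ satisfy $\|v_i-\bar v_i\|_\Phi\le\eta_i$. This is the model of [7], with the ellipsoids shaped by the factor covariance. Write $\bar V$ for the matrix with rows $\bar v_i^T$.

**Corollary 1.** *For this model, if $\mathcal M$ is convex and $\bar V^Tw\ne0$ for all $w\in\mathcal W$, then $f_{\rm rob}=f_{\rm env}$.*

Indeed, $V^Tw$ ranges over a $\Phi$-ball centered at $\bar V^Tw\neq0$, which has a unique point $z$ of largest $\Phi$-norm. The worst-case pairs $(D,V)$ are those with $w^TDw$ maximal and $V^Tw=z$. They form a convex set, on which $\Sigma w=Dw+V\Phi z$ is affine. Hence $\mathcal G_{\mathcal S}(w)$ is convex, as is $\mathcal G_{\mathcal M}(w)$, and Theorem 3 applies.

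The condition on $\bar V$ holds in any long-only problem in which one factor has positive nominal loadings on all assets.

### 4.3 Groups of scenarios

Let $f_k(\sigma)$ be the infimum of the robust EFs of the models $\mathcal M\times\mathcal T$ at $\sigma$, over nonempty $\mathcal T\subseteq\mathcal S$ with at most $k$ elements. When $\mathcal M$ is convex, $f_1=f_{\rm env}$. Define
$$
\gamma_k(s)=\frac{s^2a+b}{s(a+b)},\qquad a=\sqrt{s^2+k-1},\quad b=\sqrt{1+(k-1)s^2}. \tag{6}
$$

**Theorem 4.** *Let $\mathcal U=\mathcal M\times\mathcal S$, with neither set assumed convex, and let $s=s(\mathcal S)$. For all $k\ge1$,*
$$
f_{\rm rob}(\sigma)\le f_k(\sigma)\le f_{\rm rob}\big(\gamma_k(s)\,\sigma\big),\qquad\sigma>0,
$$
*and $\gamma_k(s)\le1+(s-1)^2/k$. For each $k$ and $s>1$, no factor smaller than $\gamma_k(s)$ is valid for all $n$.*

Appendix A.6 gives the proof. The first two values are $\gamma_1(s)=s+s^{-1}-1$ and $\gamma_2(s)=(s+s^{-1})/2$.

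## 5 Numerical example

For three assets and $s=2$, the construction in Appendix A.3 gives
$$
\Sigma_1=\frac1{16}\begin{bmatrix}16&16&16\\16&51&37\\16&37&51\end{bmatrix}.
$$
The matrices $\Sigma_2$ and $\Sigma_3$ arise by exchanging asset 1 with assets 2 and 3, respectively. Any two of them have ratio $2$.

An investor who knows that scenario $i$ holds obtains risk $1$ by holding asset $i$. Without this knowledge, equal weights are best, and they have risk $4/3=c_3(2)$. The two-matrix Kantorovich factor $c_2(2)=5/4$ is therefore not valid for three scenarios.

The table compares the factors for eight assets.

| $s$ | Direct comparison | Kantorovich, $A_0=A_1$ | Theorem 1 | Theorem 4, $k=2$ |
|---|---|---|---|---|
| 1.1 | 1.100 | 1.018 | 1.008 | 1.005 |
| 1.5 | 1.500 | 1.347 | 1.146 | 1.083 |
| 2 | 2.000 | 2.125 | 1.438 | 1.250 |

## 6 Conclusions

The equality between the robust EF and the envelope is the case $s=1$ of a sharp inequality that holds for all compact covariance sets. The same constant governs the SR for non-separable models.

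Two constants remain undetermined. In Theorem 2, the best factor in terms of the index alone lies between $c_n(s_\lambda)$ and $c_{n+1}(s_\lambda)$. In Theorem 4, we have not found the best factor for a fixed number of assets.

## A Proofs

We use three standard results.

- *Minimax theorem* [17]. For a continuous convex–concave function on a product of two convex sets, one of them compact, the infimum and supremum can be exchanged.
- *Helly's theorem* [15]. Finitely many convex sets in an affine space of dimension at most $m-1$ have a common point if every $m$ or fewer of them do.
- *Danskin's theorem* [4]. Let $\phi=\max_u\phi_u$ over a compact set of parameters, where each $\phi_u$ is convex and differentiable, and $\phi_u(w)$ and $\nabla\phi_u(w)$ are jointly continuous. Then $\partial\phi(w)=\mathbf{conv}\{\nabla\phi_u(w)\mid\phi_u(w)=\phi(w)\}$.

### A.1 Proof of Proposition 1

Write $\|\cdot\|_i=\|\cdot\|_{A_i}$ and
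$$
h=\frac{s+s^{-1}}2,\qquad K=h-\frac{h-1}m,\qquad c=c_m(s)=2K-1. \tag{7}
$$
Given $i\ne j$, choose coordinates in which $A_i=I$ and $A_j=\mathrm{diag}(\theta_l^2)$, with $s^{-1}\le\theta_l\le s$. Then $1+\theta_l^2\le2h\theta_l$, so the Cauchy–Schwarz inequality gives
$$
z^T(A_i+A_j)z'\le2h\|z\|_i\|z'\|_j\quad\text{for all }z,z'.
$$

For any vectors $z_1,\dots,z_m$, put $Z=\sum_iz_i$ and $t_i=\|z_i\|_i$. It follows that
$$
\begin{aligned}
\sum_iz_i^TA_iZ&=\sum_it_i^2+\sum_{i<j}z_i^T(A_i+A_j)z_j\\
&\le h\Big(\sum_it_i\Big)^2-(h-1)\sum_it_i^2
\le K\Big(\sum_it_i\Big)^2 .
\end{aligned}
$$

Now take $z_i=p_i(y_i+w/c)$. Then $Z=(2K/c)w$, and $(\sum_it_i)^2\le\sum_ip_i\|y_i+w/c\|_i^2$ by Jensen's inequality. After division by $K$ we obtain
$$
\sum_ip_i\Big(\frac2c\,y_i^TA_iw+\frac2{c^2}\|w\|_i^2\Big)
\le\sum_ip_i\Big(\|y_i\|_i^2+\frac2c\,y_i^TA_iw+\frac1{c^2}\|w\|_i^2\Big).
$$
The cross terms cancel, leaving (2). ∎

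### A.2 Proof of Theorem 1: the bound

**Lemma 1.** *Let $\mathcal T$ be a finite set of positive definite matrices with spread at most $t$, and let $\mathcal C$ be convex. Assume $|\mathcal T|\le m$ or $\dim\mathcal C\le m-1$. If for each $A\in\mathcal T$ there is $y_A\in\mathcal C$ with $\|y_A\|_A\le\sigma$, then some $w\in\mathcal C$ satisfies $\|w\|_A\le c_m(t)\sigma$ for all $A\in\mathcal T$.*

*Proof.* Suppose $|\mathcal T|\le m$, and let $\mathcal P\subseteq\mathcal C$ be the convex hull of the points $y_A$. The minimax theorem and Proposition 1 give
$$
\min_{w\in\mathcal P}\max_{A\in\mathcal T}\|w\|_A^2=\max_p\min_{w\in\mathcal P}\sum_Ap_A\|w\|_A^2\le c_m(t)^2\sigma^2 ,
$$
where $p$ ranges over probability vectors. If instead $\dim\mathcal C\le m-1$, this shows that any $m$ or fewer of the convex sets $\{w\in\mathcal C\mid\|w\|_A\le c_m(t)\sigma\}$ intersect, and Helly's theorem applies. ∎

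The first inequality in (1) holds because a portfolio that is feasible for the robust problem is feasible in each model, with return at least $r_{\rm wc}(w)$.

For the second, we may assume that $r=f_{\rm env}(\sigma)$ is finite. For each $\Sigma\in\mathcal S$, the set $\mathcal W_\Sigma=\{w\in\mathcal W\mid\|w\|_\Sigma\le\sigma\}$ is then nonempty, compact, and convex. Since $\mathcal M$ is convex, the minimax theorem gives
$$
\max_{w\in\mathcal W_\Sigma}r_{\rm wc}(w)=\min_{\mu\in\mathcal M}f_{\mu,\Sigma}(\sigma)\ge r .
$$
Thus each $\mathcal W_\Sigma$ meets the closed convex set
$$
\mathcal C=\{w\in\mathcal W\mid r_{\rm wc}(w)\ge r\}, \tag{8}
$$
which has dimension at most $n-1$.

Fix $t>s$ and $\bar\Sigma\in\mathbf{conv}\,\mathcal S$. Choose a finite $\mathcal T\subseteq\mathcal S$ of spread at most $t$ with $\bar\Sigma\in\mathbf{conv}\,\mathcal T$. Lemma 1 provides $w\in\mathcal C$ with risk at most $c_m(t)\sigma$ under each member of $\mathcal T$, and hence under $\bar\Sigma$.

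By the minimax theorem,
$$
\min_{w\in\mathcal C}\sigma_{\rm wc}(w)^2=\max_{\bar\Sigma\in\mathbf{conv}\,\mathcal S}\ \min_{w\in\mathcal C}w^T\bar\Sigma w, \tag{9}
$$
where the minima are attained by coercivity. The right-hand side is at most $c_m(t)^2\sigma^2$. Letting $t\downarrow s$, we find $w\in\mathcal C$ with $\sigma_{\rm wc}(w)\le c_m(s)\sigma$. This proves (1). ∎

### A.3 Proof of Theorem 1: sharpness

Let $e_i$ denote the $i$th unit vector.

**Lemma 2.** *Let $m\ge2$, $s>1$, and $\bar w=\mathbf 1/m$. There are $B_1,\dots,B_m\in\mathbb S^m_{++}$, any two of which have ratio exactly $s$, such that*
$$
\|e_i\|_{B_i}=1,\qquad\|\bar w\|_{B_i}=c_m(s).
$$
*A permutation of the coordinates permutes the matrices $B_i$ in the same way.*

*Proof.* We use the notation (7). Define symmetric matrices $Q_i$ by
$$
(Q_i)_{ii}=1,\quad(Q_i)_{ij}=h,\quad(Q_i)_{jj}=2h^2-1,\quad(Q_i)_{jl}=h(2h-1),
$$
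for distinct $i,j,l$. With $\xi=\sum_{j\ne i}x_j$, we have
$$
x^TQ_ix=(x_i+h\xi)^2+h(h-1)\xi^2+(h-1)\sum_{j\ne i}x_j^2,
$$
so $Q_i\succ0$. Moreover,
$$
x^T(Q_i-Q_j)x=2(h-1)(x_i-x_j)\big((h-1)(x_i+x_j)-2h\mathbf 1^Tx\big),
$$
so $Q_i-Q_j$ has rank at most two.

Next, $Q_i(e_i-se_j)=s^2Q_j(e_i-se_j)$. Indeed, on both sides entry $i$ is $(1-s^2)/2$, entry $j$ is $(s-s^3)/2$, and every other entry is $h(s-s^2)$. Exchanging $i$ and $j$, we conclude that $Q_j^{-1}Q_i$ has the eigenvalues $s^2$ and $s^{-2}$, and that all its other eigenvalues equal one. The ratio of $Q_i$ and $Q_j$ is therefore $s$.

Entry $i$ of $Q_i\bar w$ is $K$, and the other entries are $(2h-1)K$. Hence $\bar w^TQ_i\bar w=Kc$. The matrix $Y=I-\bar w\mathbf 1^T/(2K)$ is invertible, with $Y\bar w=(c/(2K))\bar w$, and
$$
\|Ye_i\|_{Q_i}^2=1-1+\frac{Kc}{4K^2}=\frac c{4K},\qquad\|Y\bar w\|_{Q_i}^2=\frac{c^3}{4K}.
$$
The matrices $B_i=(4K/c)Y^TQ_iY$ have all the stated properties. ∎

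Consider the long-only problem with $\Sigma_i=\mathrm{diag}(B_i,I_{n-m})$, in which the first $m$ assets have mean one and the others have mean zero. A subset of $\mathcal S$ with spread less than $s$ is a singleton, so $s(\mathcal S)=d(\mathcal S)=s$. Holding asset $i$ in scenario $i$ shows that $f_{\rm env}(1)=1$.

A portfolio with return one holds only the first $m$ assets. On such portfolios $\sigma_{\rm wc}$ is convex and invariant under permutations, so its minimum is its value $c_m(s)$ at equal weights. Thus $f_{\rm rob}(\sigma)<1$ for all $\sigma<c_m(s)$. ∎

### A.4 Proof of Theorem 2

#### A.4.1 The SR bound

The first inequality in (4) is the weak minimax inequality.

Fix $\bar r$, and let $\mathcal X$ be the convex cone $\{\tau w\mid\tau\ge0,\ w\in\mathcal W\}$. For $u=(\mu,\Sigma)$, put
$$
\psi_u(x)=\lambda^2x^T\Sigma x+\big(1-x^T(\mu-\bar r\mathbf 1)\big)^2 .
$$
This is the squared $\Omega_\lambda(u)$-norm of $(x,1+\bar r\mathbf 1^Tx)$. As $x$ ranges over $\mathcal X$, these vectors form a convex set of dimension at most $n$, to which we will apply Lemma 1. Minimizing a quadratic in $\tau$ gives
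$$
\min_{\tau\ge0}\psi_u(\tau w)=\frac{\lambda^2}{\lambda^2+S_{\bar r}(w,u)_+^2},\qquad w\in\mathcal W. \tag{10}
$$

Let $c'$ be either $c_n(d_\lambda(\mathcal U))$, or $c_{n+1}(t)$ with $t>s_\lambda(\mathcal U)$. It suffices to prove, for every $\kappa>0$, that
$$
\lambda^2+S_{\rm env}(\bar r)^2>c'^2(\lambda^2+\kappa^2)\quad\Longrightarrow\quad S_{\rm rob}(\bar r)\ge\kappa. \tag{11}
$$
For if (4) failed, the hypothesis of (11) would hold for some such $c'$ and some $\kappa>S_{\rm rob}(\bar r)$.

Assume this hypothesis, and put $\beta=\lambda^2/(\lambda^2+\kappa^2)<1$. By (10), each $u\in\mathcal U$ has a point $x_u\in\mathcal X$ with $\psi_u(x_u)\le\beta/c'^2$. Also by (10), for any model $u$, the inequality $\psi_u(\tau w)\le\beta$ implies that $w$ lies in the convex set
$$
\mathcal A_u=\{w\in\mathcal W\mid w^T\mu-\bar r\ge\kappa\|w\|_\Sigma\}.
$$

*Case $c'=c_n(d_\lambda(\mathcal U))$.* For any $n$ or fewer models in $\mathcal U$, Lemma 1 gives one $x\in\mathcal X$ with $\psi_u(x)\le\beta$ for all of them. Their sets $\mathcal A_u$ therefore intersect. By Helly's theorem in $\mathcal H$, so does every finite family of the sets $\mathcal A_u$, $u\in\mathcal U$.

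With $v=w/\|w\|_2$, we have $S_{\bar r}(w,u)=v^T(\mu-\bar r\mathbf 1)/\|v\|_\Sigma$. This function is uniformly continuous on the product of the unit sphere and $\mathcal U$. Passing to sufficiently fine finite nets of $\mathcal U$ gives $S_{\rm rob}(\bar r)\ge\kappa-\epsilon$ for every $\epsilon>0$.

*Case $c'=c_{n+1}(t)$.* Each $\bar u\in\mathbf{conv}\,\mathcal U$ lies in the convex hull of a finite $\mathcal T\subseteq\mathcal U$ of spread at most $t$. Lemma 1 gives $x\in\mathcal X$ with $\psi_u(x)\le\beta$ for all $u\in\mathcal T$. Since $\psi_u(x)$ is convex in $u$, we have $\psi_{\bar u}(x)\le\beta$, and so $\mathcal A_{\bar u}\ne\emptyset$.

The function $w^T\mu-\bar r-\kappa\|w\|_\Sigma$ is concave in $w$ and convex in $(\mu,\Sigma)$. The minimax theorem therefore yields
$$
\sup_{w\in\mathcal W}\ \min_{(\mu,\Sigma)\in\mathbf{conv}\,\mathcal U}\big(w^T\mu-\bar r-\kappa\|w\|_\Sigma\big)\ge0 .
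$$
Risk is bounded away from zero on $\mathcal H\times\mathcal U$, so $S_{\rm rob}(\bar r)\ge\kappa$. This completes the proof of (11), and hence of (4).

#### A.4.2 The frontier bound

For a separable model, $f_{\rm rob}$ is a proper, concave, nondecreasing function on $\mathbb R$. It is upper semicontinuous, because $\sigma_{\rm wc}$ has compact sublevel sets. It is therefore the infimum of its affine majorants [15, Theorem 12.1], all of which have nonnegative slope.

For $\kappa\ge0$, the line $\bar r+\kappa\sigma$ is a majorant exactly when $r_{\rm wc}(w)\le\bar r+\kappa\sigma_{\rm wc}(w)$ for all $w\in\mathcal W$. This is equivalent to $\kappa\ge S_{\rm rob}(\bar r)$. Hence $f_{\rm rob}=f_{\rm cal}$.

Apply this identity to each single model in an arbitrary $\mathcal U$, and exchange the two infima. The result is
$$
f_{\rm env}(\sigma)=\inf_{\bar r\in\mathbb R}\big(\bar r+S_{\rm env}(\bar r)\sigma\big),
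$$
so (5) follows from (4).

#### A.4.3 Sharpness

Take $B_i$ and $\bar w$ from Lemma 2, with $m=n$ and $s=d$. Put $c=c_n(d)$ and $\beta=\lambda^2/(\lambda^2+\kappa^2)$, and define
$$
\omega_i(x,t)=\frac\beta{c^2}\big\|x+(t-\mathbf 1^Tx)\bar w\big\|_{B_i}^2+(1-\beta)(t-\mathbf 1^Tx)^2 .
$$
These forms are positive definite, any two have ratio $d$, and $\omega_i(0,1)=1$. Completing the square in $t$ shows that $\omega_i$ has matrix $\Omega_\lambda(u_i)$ for a unique model $u_i=(\mu_i,\Sigma_i)$ with $\Sigma_i\succ0$. Permutations of the assets permute these models. We take the long-only problem with $\mathcal U=\{u_1,\dots,u_n\}$ and $\bar r=0$. Its spread and index both equal $d$.

Since $\psi_{u_i}(\tau\bar w)=\beta+(1-\beta)(1-\tau)^2$, (10) shows that $\bar w$ has SR $\kappa$ in every model. If some portfolio had worst-case SR $\kappa'>\kappa$, so would all its permutations. By convexity, their average $\bar w$ would have worst-case SR at least $\kappa'$. Hence $S_{\rm rob}(0)=\kappa$.

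On the other hand, $\psi_{u_i}(e_i)=\beta/c^2$, so (10) gives
$$
S_0(e_i,u_i)\ge\hat\kappa=\sqrt{c^2\kappa^2+(c^2-1)\lambda^2}.
$$
Thus $S_{\rm env}(0)\ge\hat\kappa$. The risk $\sigma_0=\|e_i\|_{\Sigma_i}$ does not depend on $i$, so also $f_{\rm env}(\sigma_0)\ge\hat\kappa\sigma_0$. Both upper bounds are attained. ∎

### A.5 Proof of Theorem 3

Let $\{\phi_u\}$ be either the family $-w^T\mu$, $\mu\in\mathcal M$, or the family $w^T\Sigma w/2$, $\Sigma\in\mathcal S$. Put $\phi=\max_u\phi_u$ and $P_wz=z-(w^Tz)\mathbf 1$. The corresponding set in §4.1 is
$$
\mathcal G(w)=\{P_w\nabla\phi_u(w)\mid\phi_u(w)=\phi(w)\}.
$$
For $v,w\in\mathcal H$, we have $(P_wz)^T(v-w)=z^T(v-w)$. By Danskin's theorem, a point $w$ of a closed convex set $\mathcal C\subseteq\mathcal H$ minimizes $\phi$ over $\mathcal C$ if and only if some $g\in\mathbf{conv}\,\mathcal G(w)$ satisfies
$$
g^T(v-w)\ge0\quad\text{for all }v\in\mathcal C. \tag{12}
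$$

*Sufficiency.* Suppose $w$ is such a minimizer and $\mathcal G(w)$ is ray-convex. Then a member of $\mathcal G(w)$ satisfies (12). Consequently
$$
\min_{\mathcal C}\phi=\min_{\mathcal C}\phi_u\quad\text{for some }u. \tag{13}
$$
Let $r=f_{\rm env}(\sigma)$ be finite. Applying (13) to the means on $\mathcal W_\Sigma$ gives $\max_{\mathcal W_\Sigma}r_{\rm wc}\ge r$. So the set $\mathcal C$ in (8) meets every $\mathcal W_\Sigma$. Applying (13) to the covariances on that set gives $\min_{\mathcal C}\sigma_{\rm wc}\le\sigma$. Thus $f_{\rm rob}(\sigma)\ge r$.

*Necessity.* Suppose $g\in\mathbf{conv}\,\mathcal G(w)$ has no nonnegative multiple in $\mathcal G(w)$. Take
$$
\mathcal W=\{v\in\mathcal H\mid g^T(v-w)\ge0,\ \|v-w\|_\infty\le1\}.
$$
By (12), $w$ minimizes $\phi$ over $\mathcal W$.

If $\min_{\mathcal W}\phi_u=\phi(w)$ for some $u$, then $\phi_u(w)=\phi(w)$ and $w$ minimizes $\phi_u$. The vector $g'=P_w\nabla\phi_u(w)\in\mathcal G(w)$ then satisfies $g'^Tx\ge0$ whenever $\mathbf 1^Tx=0$ and $g^Tx\ge0$. Farkas' lemma gives $g'=\tau g+\nu\mathbf 1$ with $\tau\ge0$. Since $w^Tg=w^Tg'=0$, we get $\nu=0$, a contradiction.

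By compactness, then, $\max_u\min_{\mathcal W}\phi_u<\min_{\mathcal W}\phi$. For the means, this says that $f_{\rm rob}(\sigma)<f_{\rm env}(\sigma)$ for all $\sigma\ge\max_{\mathcal W}\sigma_{\rm wc}$. For the covariances, take $\sigma=\max_{\Sigma\in\mathcal S}\min_{v\in\mathcal W}\|v\|_\Sigma$. Then $f_{\rm env}(\sigma)$ is finite, while $f_{\rm rob}(\sigma)=-\infty$. ∎

### A.6 Proof of Theorem 4

#### A.6.1 The bound

The inequality $f_{\rm rob}\le f_k$ is immediate. Let $r=f_k(\sigma)$ be finite, and define $\mathcal C$ by (8). Each nonempty $\mathcal T\subseteq\mathcal S$ with $|\mathcal T|\le k$ has a portfolio $y_{\mathcal T}\in\mathcal C$ whose risk is at most $\sigma$ under every member of $\mathcal T$.

In this part of the proof, let $s$ be any number greater than $s(\mathcal S)$, and put $\gamma=\gamma_k(s)$. Consider a finite convex combination $\bar\Sigma=\sum_ip_i\Sigma_i$, with $p_i>0$, of members of $\mathcal S$ with pairwise ratios at most $s$. By (9) and the continuity of $\gamma_k$, it suffices to find $w\in\mathcal C$ with $\|w\|_{\bar\Sigma}\le\gamma\sigma$. We write $\|\cdot\|_i=\|\cdot\|_{\Sigma_i}$.

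Draw $I_1,\dots,I_k$ independently from $p$, and let $y=y_{\mathcal T}$ with $\mathcal T=\{\Sigma_{I_1},\dots,\Sigma_{I_k}\}$. Put $w=\mathbf E\,y\in\mathcal C$ and
$$
g_i=\mathbf E(y\mid I_1=i)-w,\qquad g_{ij}=\mathbf E(y\mid I_1=i,\,I_2=j)-w-g_i-g_j,
$$
with $g_{ij}=0$ if $k=1$. Then $g_{ij}=g_{ji}$ and $\sum_jp_jg_j=\sum_jp_jg_{ij}=0$.

Given $I_1=i$, the vector $y$ has mean $w+g_i$. For $l=2,\dots,k$, its orthogonal projection onto the centered functions of $I_l$ is $g_{I_l}+g_{iI_l}$, and these subspaces are mutually orthogonal. With $I,J$ drawn independently from $p$, Bessel's inequality gives
$$
\mathbf E\|w+g_I\|_I^2+(k-1)\,\mathbf E\|g_J+g_{IJ}\|_I^2\le\mathbf E\|y\|_{I_1}^2\le\sigma^2. \tag{14}
$$

We need an algebraic identity. For $\xi,\eta>0$, put $N=s^2\xi^2-\eta^2$ and $L=s^2\xi+\eta$. Then
$$
L^2-s^2(\xi+\eta)^2=(s^2-1)N. \tag{15}
$$
Expanding and using (15), we find that every Euclidean norm satisfies
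$$
s^2\Big\|\xi x+\frac NLz\Big\|^2-\Big\|-\eta x+\frac NLz\Big\|^2
=N\Big(\|x+z\|^2-\frac{s^2(\xi+\eta)^2}{L^2}\|z\|^2\Big). \tag{16}
$$

The numbers in (6) satisfy $s^2a^2-b^2=s^4-1$ and $s^2b^2-a^2=(k-1)(s^4-1)$. Define
$$
v_{ij}=\alpha w+ag_i-bg_j-\delta g_{ij},\qquad
\alpha=\frac{s^4-1}{s^2a+b},\quad\delta=\frac{(k-1)(s^4-1)}{s^2b+a}.
$$
The ratio bound gives $\mathbf E\|v_{JI}\|_I^2=\mathbf E\|v_{IJ}\|_J^2\le s^2\,\mathbf E\|v_{IJ}\|_I^2$. Splitting each vector into its conditional mean given $I$ and a centered part, we obtain
$$
\begin{aligned}
0\le{}&\mathbf E\big(s^2\|ag_I+\alpha w\|_I^2-\|-bg_I+\alpha w\|_I^2\big)\\
&+\mathbf E\big(s^2\|bg_J+\delta g_{IJ}\|_I^2-\|-ag_J+\delta g_{IJ}\|_I^2\big).
\end{aligned}
$$
Apply (16) to the first line with $(\xi,\eta)=(a,b)$, and to the second with $(\xi,\eta)=(b,a)$. Drop the nonpositive term in $\|g_{IJ}\|_I^2$ and divide by $s^4-1>0$. This gives
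$$
\gamma^{-2}\,\mathbf E\|w\|_I^2\le\mathbf E\|w+g_I\|_I^2+(k-1)\,\mathbf E\|g_J+g_{IJ}\|_I^2 .
$$
By (14), $\|w\|_{\bar\Sigma}\le\gamma\sigma$, as required.

To estimate $\gamma_k$, note that for every $s\ge1$ we have $ab\ge ks$, by the Cauchy–Schwarz inequality, and $sa^2+b^2\ge ks(s+1)$. Hence $(a+b)(sa+b)\ge2ks(s+1)$, and
$$
\gamma_k(s)-1=\frac{(s-1)(s^4-1)}{s(a+b)(sa+b)}\le\frac{(s-1)^2(s^2+1)}{2ks^2}\le\frac{(s-1)^2}k .
$$

#### A.6.2 Sharpness

Fix $k$ and $s>1$. Put $\chi=s^2$ and $\gamma=\gamma_k(s)$, and define $\theta,\beta>0$ by
$$
\theta=\frac{\chi^2b+a}{\chi(a+b)},\qquad\beta^2=\frac{(\chi-1)(\chi^2-1)ab}{\chi(a+b)(\chi a+b)}.
$$
Take $\ell>k$, $n=\ell+1$, $\mathcal W=\mathcal H$, and $\mathcal M=\{0\}$. In the coordinates $x_0=\mathbf 1^Tw$ and $x_i=w_i$, $1\le i\le\ell$, let $\mathcal S$ consist of the forms
$$
q_i(x)=x_0^2+2\beta x_0x_i+\theta x_i^2+\sum_{j\ne0,i}x_j^2,\qquad i=1,\dots,\ell .
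$$

For $i\ne j$, the matrix of $\chi q_i-q_j$ is the direct sum of $(\chi-1)I$ and the following block in $(x_0,x_i,x_j)$:
$$
\begin{bmatrix}\chi-1&\chi\beta&-\beta\\ \chi\beta&\chi\theta-1&0\\ -\beta&0&\chi-\theta\end{bmatrix},
\qquad
\chi\theta-1=\frac{(\chi^2-1)b}{a+b},\quad\chi-\theta=\frac{(\chi^2-1)a}{\chi(a+b)} .
$$
By the choice of $\beta$, the Schur complement of the lower $2\times2$ block is zero. So $\chi q_i-q_j$ is positive semidefinite and singular. In particular, $\chi^2\beta^2\le(\chi-1)(\chi\theta-1)<\chi^2\theta$, so each $q_i$ is positive definite. Any two of the forms thus have ratio exactly $s$, and $s(\mathcal S)=s$.

We have $\theta+k-1=ab(\chi a+b)/(\chi(a+b))$, so (15) gives
$$
\frac{\beta^2}{\theta+k-1}=\frac{(\chi-1)(\chi^2-1)}{(\chi a+b)^2}=1-\gamma^{-2}.
$$
Given any $k$ of the indices $1,\dots,\ell$, set $x_0=1$, set $x_i=-\beta/(\theta+k-1)$ at those indices, and set the remaining coordinates to zero. Then $q_i(x)=\gamma^{-2}$ at each of the $k$ indices, so $f_k(1/\gamma)=0$.

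On the other hand, whenever $x_0=1$,
$$
\max_iq_i(x)\ge\frac1\ell\sum_{i=1}^\ell q_i(x)=1+\frac1\ell\sum_{i=1}^\ell\big(2\beta x_i+(\theta+\ell-1)x_i^2\big)\ge1-\frac{\beta^2}{\theta+\ell-1}.
$$
The last expression tends to one as $\ell\to\infty$. For any $\gamma'<\gamma$, we therefore have $f_{\rm rob}(\gamma'/\gamma)=-\infty$ once $\ell$ is large, so $\gamma'$ is not a valid factor. ∎
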